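# The Price of Invariance in Deep Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Achille and Soatto argued that limiting the information in the weights of a network makes its representation invariant to nuisances. We ask how much information the weights *must* contain for a representation to be invariant and still sufficient. With correlated weight noise, one bit is always enough. With the independent noise used in their theory, we prove a converse duality that holds for every architecture: if $K$ weights carry $B$ bits, a sufficient representation for parities of $d$ inputs retains at least $d-O(B\log(2+K/B))$ bits about the input. For sign weights we obtain the sharp trade-off, $d-B\log(K/B)\pm O(B)$. A bound of the same order holds for linear classifiers when invariance is required under every input distribution. Finally, we characterize, for every finite family of binary tasks, how many independent weights are needed to keep both informations bounded. Although everything in the model is classical, the logarithm of this number is, up to constant factors and a small additive term, the one-way *quantum* communication complexity of the family.

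## 1 Introduction

Two Information Bottlenecks have been used to describe deep networks. One limits what the activations $z$ retain about a test input $x$, and is tied to invariance. The other limits what the weights $w$ retain about the training set $\mathcal D$, and is tied to generalization. Achille and Soatto (2018) linked the two. In a layer with independent multiplicative noise, raising the noise lowers both informations, so the representation becomes more invariant as long as it stays sufficient.

There is also a reason to expect a conflict. The representation $z=x$ is sufficient for every task and needs no training. To discard a part of $x$ safely, it seems that the network must know which part is irrelevant, and this knowledge can only reside in the weights. *How much must the weights remember, so that the activations may forget?*

We show that the answer depends on the structure of the weight noise. In particular: (a) with unrestricted noise, a single bit yields an exactly minimal, invariant and disentangled representation; (b) with independent noise, little information in the weights *forces* much information in any sufficient representation, whatever the architecture; (c) the number of independent weights needed to escape this trade-off is determined by a quantum communication complexity. For parities of $d$ inputs, the price of exact invariance is as follows.

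| Weights | Bits of information in the weights |
|---|---|
| Sampled once, with invariance required given the sample | at least $d-1$ |
| $K$ independent random signs, $d\ll K\le 2^{o(d)}$ | $(1+o(1))\,d/\log(K/d)$ |
| $d$ correlated random signs | at most $1$ |

### 1.1 Related work

The duality of Achille and Soatto (2018) was extended using Fisher information by Achille et al. (2019). Kawaguchi et al. (2023) bound the generalization gap in terms of a sum of weight and activation information. These works do not ask whether both quantities can be small for a sufficient representation. Lower bounds on the information in an accurate *predictor*, such as those of Brown et al. (2021), do not apply, since sufficiency alone is free. Katende (2026) trades information about the task against the number of coordinates retained. Here the dimension of $z$ is unlimited, and noise may hide what is stored in it. We know of no earlier converse in this setting.

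Our constructions in Section 3 adapt the one-time pads of private computation (Feige et al., 1994; Ishai and Wee, 2014). For related cryptographic primitives, communication complexity is known to bound the *length* of messages (see Asadi et al., 2024), a resource we do not restrict.

The lower bounds borrow several ideas from quantum information. Encoding function values as signs of amplitudes is due to Cleve et al. (1998) and was developed by Montanaro and Winter (2007). Square-root embeddings of classical correlations were studied by Salvail et al. (2015). One of our simulations combines measurement compression (Winter, 2004) with correlated sampling (Braverman and Rao, 2011). Our Gaussian construction is a classical counterpart of the coherent-state mapping of Arrazola and Lütkenhaus (2014), who also show that coherent states of bounded energy nearly lie in a small subspace.

## 2 Preliminaries

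Logarithms are in base 2, and $H_2$ is the binary entropy. A **task family** is a set of functions $f_\theta:\mathcal X\to\{\pm1\}$, $\theta\in\Theta$, with $\Theta$ and $\mathcal X$ finite. The task $\theta$ is random, the training set $\mathcal D$ takes finitely many values, and we write $t=(\theta,\mathcal D)$. Training outputs a distribution $q(w|\mathcal D)$ on $\mathbb R^K$. The test input $x$ is independent of $(t,w)$, and its label is $y=f_\theta(x)$.

An **architecture** is any Markov kernel $p(z|x,w)$ fixed before training. It may have any depth, width, nonlinearity and internal noise. The **error** $\delta$ is the least value of $\mathbb P(g(t,z)\ne y)$ over readouts $g$. Thus $z$ is **sufficient** exactly when $\delta=0$.

Our running example is the family of **parities**: $x$ is uniform on $\{\pm1\}^d$, $\theta$ is a uniform subset of $[d]$, and $f_\theta(x)=\chi_\theta(x)=\prod_{i\in\theta}x_i$.

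### 2.1 The two informations

Following Achille and Soatto, the **information in the weights** is
$$\tilde I(w;\mathcal D)=\mathbb E_{\mathcal D}\,\mathrm{KL}\big(q(w|\mathcal D)\,\|\,p(w)\big)\ \ge\ I(w;\mathcal D),$$
where $p=\prod_i p_i$ is a factorized prior. We allow any proper prior, including their optimal choice, the product of the marginals.

The **information in the activations** is $I(z;x|\mathcal D)$. As in their duality, the weight noise is part of the channel from $x$ to $z$. This quantity measures invariance to within one bit. Indeed, fix $t$. Every nuisance $n$, that is, every variable independent of $y$ that affects $z$ only through $x$, has $I(z;n)\le I(z;x|y)$. Conversely, their task-nuisance decomposition gives a nuisance $n$ such that $(y,n)$ determines $x$, and then $I(z;n)\ge I(z;x)-1$.

We call $z$ **exactly invariant** if, given $t$, its law depends on $x$ only through $y$. A sufficient and exactly invariant representation is minimal. It is **disentangled** if its components are independent given $t$.

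### 2.2 Independent weight noise

A single real number with an arbitrary law can encode any random vector. Independence is therefore a restriction only when the law of each weight comes from a limited family.

A family $\mathcal F$ of laws on $\mathbb R$ is **$\kappa$-tame** if, for every probability measure $p$, every $r\ge0$ and every $\eta\in(0,1]$, the set
$$\big\{\sqrt{dq/dp}\ :\ q\in\mathcal F,\ \mathrm{KL}(q\|p)\le r\big\}\subset L^2(p)$$
contains an $\eta$-net with at most $(2^{r+1}/\eta)^\kappa$ elements. A network is **mean-field** if $q(w|\mathcal D)=\prod_{i=1}^Kq(w_i|\mathcal D)$ with all factors in a $\kappa$-tame family.

**Lemma 1 (Standard noise models are tame, Appendix A.1).** *The following families are $\kappa$-tame for an absolute constant $\kappa$: Gaussians, signed log-normals (both including point masses), and laws on $\{\pm1\}$.*

This covers both multiplicative noise models of Achille and Soatto, with arbitrary learned means and variances. Below, $C$ and $c$ are positive constants that depend only on $\kappa$ unless indicated otherwise, and
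$$\Phi(B,K)=B\log(2+K/B),\qquad B,K\ge1.$$

## 3 Invariance from few bits

In our constructions, $\mathcal D$ is assumed to determine $\theta$. For parities with $N$ random samples, this fails with probability at most $2^{d-N}$. The lower bounds make no such assumption. Sign weights always have the uniform prior.

**Proposition 2 (One bit suffices, Appendix A.2).** *There is a sufficient, exactly invariant representation with $\tilde I(w;\mathcal D)\le1$:*

1. *for parities, using $d$ correlated sign weights;*
2. *for any task family, using $|\Theta|$ independent sign weights.*

*Both representations are disentangled whenever the label is balanced.*

The first network is the diagonal layer $z=w\odot x$, where $w$ is uniform subject to $\chi_\theta(w)=1$. The noise randomizes exactly the nuisance directions, yet one sample of it says almost nothing about which directions these are. The second network avoids correlations, but it is exponentially large. Smaller networks can be obtained by spending more information.

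**Proposition 3 (Trading weights for information, Appendix A.2).** *For parities and integers $1\le B\le K$, there is a sufficient representation using at most $K$ independent sign weights with*
$$\tilde I(w;\mathcal D)\le B,\qquad I(z;x|\mathcal D)\le\big(d-B\lfloor\log(K/B)\rfloor\big)_++1 .$$
*It is exactly invariant when $B\lfloor\log(K/B)\rfloor\ge d$. For $0<\delta\le1/3$, the same holds with Gaussian or log-normal weights, error at most $\delta$, and $\tilde I(w;\mathcal D)=O(B\log\log(4B/\delta))$.*

Each bit in the weights thus removes about $\log(K/B)$ bits from the activations. We now show that no architecture does substantially better.

## 4 A converse duality

Let $\lambda$ be the smallest constant such that
$$\mathbb E_x\big(\mathbb E_\theta[f_\theta(x)a(\theta)]\big)^2\le\lambda\,\mathbb E_\theta\, a(\theta)^2\qquad\text{for all }a:\Theta\to\mathbb R. \tag{1}$$
We call $\Delta=\log(1/\lambda)$ the **diversity** of the family. For $m$ equally likely orthogonal tasks, $\Delta=\log m$. In particular, parities have $\Delta=d$.

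By Proposition 2, no argument based only on the value of $\tilde I(w;\mathcal D)$ can give a converse. We use instead the overlaps between the weight distributions of different training runs. Let $\psi_t=\sqrt{dq(\cdot|\mathcal D)/dp}$, a unit vector in $L^2(p)$, and set
$$\rho_{tt'}=\sqrt{\mathbb P(t)\mathbb P(t')}\,\langle\psi_t,\psi_{t'}\rangle,\qquad S=-\operatorname{tr}\rho\log\rho .$$
The matrix $\rho$ is positive semidefinite with trace one. We call $S$ the **spectral entropy of the weights**.

**Proposition 4 (Spectral entropy pays for invariance, Appendix A.3).** *For any architecture and any weight distribution with $\tilde I(w;\mathcal D)<\infty$,*
$$I(z;x|\mathcal D)+2S\ \ge\ \big(1-2\sqrt{\delta(1-\delta)}\big)\,\Delta-1 .$$

Independence enters only through the next bound.

**Proposition 5 (Spectral entropy of independent weights, Appendix A.4).** *A mean-field network with $\tilde I(w;\mathcal D)\le B$ has $S\le C\,\Phi(B,K)$. For independent sign weights and $B\le K$, we have $2S\le B\log(2eK/B)$.*

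Combining the two gives our first main result.

**Theorem 6 (Converse duality).** *Every mean-field network with $K$ weights, error $\delta$ and $\tilde I(w;\mathcal D)\le B$ satisfies*
$$I(z;x|\mathcal D)\ \ge\ \big(1-2\sqrt{\delta(1-\delta)}\big)\,\Delta-C\,B\log(2+K/B).$$
*For sign weights and $B\le K$, the subtracted term can be replaced by $B\log(2eK/B)+1$.*

The coefficient of $\Delta$ is positive for any error better than chance. If $K$ is polynomial in $d$ and the weights carry $o(d/\log d)$ bits, a sufficient representation for parities keeps $(1-o(1))d$ of the $d$ input bits, although the task needs only one.

**Corollary 7 (The exchange rate).** *For parities and integers $1\le B\le K$, let $J^*$ be the infimum of $I(z;x|\mathcal D)$ over sufficient representations with $K$ independent sign weights and $\tilde I(w;\mathcal D)\le B$. Then*
$$\Big|\,J^*-\big(d-B\log(K/B)\big)_+\Big|\le4B .$$
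*If $K/d\to\infty$ and $\log K=o(d)$, the least $B$ that permits sufficiency and exact invariance is $(1+o(1))\,d/\log(K/d)$.*

The first claim follows from Proposition 3 and Theorem 6, since $\log(2e)<3$. For the second, these results show that $B\log(2eK/B)\ge d-2$ is necessary and that $B=\lceil d/\lfloor\log(K/d)\rfloor\rceil$ is enough.

**Remark 8 (Tightness).** The corollary shows that the factor $2$ in Proposition 4 is optimal. For Gaussian and log-normal weights with constant error, our upper and lower bounds on the price of invariance differ by a factor $O(\log\log d)$.

## 5 Connection with quantum communication

Diversity is only one obstruction to invariance. To find the general one, we ask for guarantees that hold under every input distribution. We also allow $f_\theta$ to be defined only on a nonempty subset $\mathcal X_\theta\subseteq\mathcal X$. We fix one training set per task and write $q_\theta$ for the resulting weight distribution.

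A network has **budget $(B,J)$** if, for every $\theta$:

- $\mathrm{KL}(q_\theta\|p)\le B$;
- $I(z;x)\le J$ for every distribution of $x$ on $\mathcal X_\theta$;
- some readout $g_\theta(z)$ equals $f_\theta(x)$ with probability at least $2/3$, for each $x\in\mathcal X_\theta$.

Consider a *trainer* who knows $\theta$ and a *tester* who knows $x\in\mathcal X_\theta$. They wish to compute $f_\theta(x)$ with error at most $1/3$. Let $Q_1(f)$ be the least number of qubits in a single message from trainer to tester, without shared randomness or entanglement. Let $Q_2(f)$ be the least total number of qubits when the tester sends a reply, the trainer gives the answer, and shared randomness is allowed.

**Theorem 9 (Networks yield two-message protocols, Appendix A.5).** *If a mean-field network with $K$ weights has budget $(B,J)$, then*
$$J+B\log(2+K/B)\ \ge\ c\,Q_2(f).$$

**Corollary 10 (Linear classifiers, Appendix A.5).** *For disjunctions of $d$ Boolean variables, and hence for linear classifiers on $\{\pm1\}^d$, every mean-field network with budget $(B,J)$ has $J+\Phi(B,K)\ge cd$. For disjunctions with independent sign weights and $4d\le K\le2^d$, the least $B$ that permits budget $(B,1)$ is of order $d/\log(K/d)$. With correlated signs, $B=2$ suffices.*

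When both budgets are bounded, the reply can be removed, and the resulting bound has a converse for every task family. Let $L=2+\log(|\Theta||\mathcal X|)$, which is about the number of bits needed to name a task and an input.

**Theorem 11 (The number of weights needed, Appendix A.6).**

1. *If a mean-field network with $K$ weights has budget $(B,J)$, then $Q_1(f)\le C_{B,J,\kappa}\log(K+L)$.*
2. *For any $\delta\in(0,1/3]$ and $\varepsilon\in(0,1]$, there is a network with $K\le2^{C_{\delta,\varepsilon}(Q_1(f)+1)}$ independent Gaussian weights and budget $(\log(1/\delta),\,1+\varepsilon)$. It errs with probability at most $\delta$ on every input, and $I(z;n)\le\varepsilon$ for every input distribution and every nuisance $n$.*

For fixed $B,J\ge2$, the logarithm of the number of Gaussian weights required is therefore $Q_1(f)$, up to constant factors and an additive $O(\log L)$. Moreover, any bounded budget can be improved to any fixed level of accuracy and invariance, using a number of weights polynomial in $K+L$.

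**Remark 12 (Exponential size).** A family of VC dimension $v$ has $Q_1(f)\ge(1-H_2(1/3))v$ (Nayak, 1999). Bounded budgets thus require $K+L\ge2^{\Omega(v)}$.

**Remark 13 (Classical communication gives the wrong answer).** Gavinsky et al. (2007) give partial functions with $L=O(m\log m)$ and $Q_1=O(\log m)$ whose classical one-way complexity is $\Omega(\sqrt m)$. For these tasks, polynomially many Gaussian weights achieve a bounded budget. Theorem 11 would therefore be false with bits in place of qubits.

## 6 Discussion and conclusion

Among optimal sufficient representations, the two bottlenecks compete: removing information from independent weights puts it back in the activations. Over-parametrization eases the conflict, but only logarithmically, while correlated noise can remove it. The factorized weight distribution, usually adopted for convenience, thus limits which invariances a regularized network can have.

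Our results concern what a network can represent, and not what gradient descent finds. They are stated for deterministic binary labels. We have the sharp exchange rate only for sign weights, and the constant in Theorem 11(1) is doubly exponential in $B$. Corollary 10 requires invariance under all input distributions, and we leave open the price for linear classifiers under a single Gaussian one.

## Appendix A. Proofs of theorems

We use the following standard facts (Carlen, 2010). The entropy $S(\sigma)=-\operatorname{tr}\sigma\log\sigma$ of a density matrix is concave and subadditive. It is at most the entropy of the diagonal of $\sigma$ in any orthonormal basis. For symmetric matrices $A,A'$, we have the Gibbs inequality $S(\sigma)\le\operatorname{tr}\sigma A+\log\operatorname{tr}2^{-A}$ and the Golden–Thompson inequality $\operatorname{tr}2^{A+A'}\le\operatorname{tr}2^A2^{A'}$. We also use the Hellinger bound
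$$\big\|\sqrt{dq/dp}-1\big\|^2_{L^2(p)}\le\mathrm{KL}(q\|p). \tag{2}$$

### A.1 Proof of Lemma 1

Let $q=\mathcal N(m,s^2)$ with $s>0$ and $\mathrm{KL}(q\|p)\le r$. Assign to $q$ the half-open dyadic interval that contains $m$ and has length in $(s/2,s]$. Each half $E$ of this interval lies in $[m-s,m+s]$ and is longer than $s/4$, so $q(E)\ge1/17$. Data processing gives $q(E)\log(1/p(E))\le r+1$. Hence $p(E)\ge\tau:=2^{-17(r+1)}$.

Two distinct dyadic intervals are disjoint or nested. In both cases, a half of one of them lies between their midpoints. The values $p((-\infty,v))$ at the midpoints $v$ of the assigned intervals are therefore $\tau$-separated points of $[\tau,1]$. So at most $1/\tau$ intervals are assigned.

Rescale one such interval to $[0,1)$. Its Gaussians then have $(m,s)\in[0,1]\times[1,2]$, where the square root of the density is Lipschitz in $(m,s)$ as an element of $L^2$. Distances between square roots do not depend on the coordinate or on the dominating measure. Thus $O(\eta^{-2})$ net points per interval suffice. A point mass with divergence at most $r$ sits on an atom of $p$ of mass at least $2^{-r}$, and there are at most $2^r$ such atoms.

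For signed log-normals, repeat the argument on each half-line in the coordinate $\log|w|$. For laws on $\{\pm1\}$, the square roots lie on a quarter circle. ∎

### A.2 Proofs of Propositions 2 and 3

For Proposition 2(1), let $w$ be uniform on $\{\chi_\theta=1\}$ and let $z=w\odot x$. The divergence from the prior is at most one bit. Given $x$, the vector $z$ is uniform on $\{\chi_\theta=y\}$. If $y$ is balanced, $z$ is uniform on the cube.

For Proposition 2(2), set $w_\theta=1$, let the other $w_a$, $a\in\Theta$, be independent uniform signs, and put $z_a=w_af_a(x)$. The divergence is one bit. We have $z_\theta=y$, and the other components are independent uniform signs, independent of $x$.

For Proposition 3, let $b=\lfloor\log(K/B)\rfloor$. Choose disjoint, possibly empty blocks $T_1,\dots,T_B\subseteq[d]$ of size at most $b$, whose union $T$ has size $\min(d,Bb)$. Use a weight $w_{j,a}$ for each $j$ and each $a\subseteq T_j$, which makes at most $K$ weights. Set $w_{j,\theta\cap T_j}=1$ and leave the others uniform, at a cost of $B$ bits.

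The architecture draws signs $r_1,\dots,r_B$ uniformly subject to $\prod_jr_j=1$. It outputs all $z_{j,a}=w_{j,a}r_j\chi_a(x)$, together with the coordinates of $x$ outside $T$. Given $x$, the $B$ outputs $z_{j,\theta\cap T_j}$ are uniform subject to having product $\chi_{\theta\cap T}(x)$. The other $z_{j,a}$ are independent uniform signs. So $z$ reveals exactly $\chi_{\theta\cap T}(x)$ and the coordinates outside $T$, which proves the claims for sign weights.

For Gaussian weights, apply this architecture to their signs. Use $\mathcal N(0,1)$ for the prior and for the free weights. Use $\mathcal N(1,s^2)$, with $s^{-2}=2\ln(B/\delta)$, for the $B$ selected weights. Each of these is negative with probability at most $\delta/B$ and costs $\log(1/s)+O(1)$ bits. The sign errors are independent of $x$, so they do not affect invariance. Exponentiating the weights gives the log-normal case. ∎

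### A.3 Proof of Proposition 4

All matrices here are indexed by the values of $t$ of positive probability. Let $\phi=\phi_w$ be the unit vector with entries $\sqrt{\mathbb P(t|w)}$. Bayes' rule gives $\mathbb E\,\phi\phi^\top=\rho$. For an optimal readout $g$, define the diagonal sign matrices
$$F_x=\operatorname{diag}(f_\theta(x)),\qquad G_z=\operatorname{diag}(g(t,z)),\qquad U=F_xG_z .$$
Since $t$ is independent of $(x,z)$ given $w$, we have $\mathbb E\,\phi^\top U\phi=1-2\delta$.

Let $A=\log\max(1,\rho/\lambda)$, with the function applied to eigenvalues. Then
$$0\preceq A\preceq\Delta,\qquad \operatorname{tr}\rho A\ge\Delta-S,\qquad 2^A\preceq1+\rho/\lambda .$$
We estimate $\mathbb E\,\phi^\top UAU\phi$ from both sides.

*Lower bound.* For unit vectors $a,b$, the nonzero eigenvalues of $aa^\top-bb^\top$ are $\pm\sqrt{1-\langle a,b\rangle^2}$. Hence $b^\top Ab\ge a^\top Aa-\Delta\sqrt{1-\langle a,b\rangle^2}$. Take $a=\phi$ and $b=U\phi$, and use the concavity of $\sqrt{1-u^2}$:
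$$\mathbb E\,\phi^\top UAU\phi\ \ge\ \Delta-S-2\Delta\sqrt{\delta(1-\delta)} . \tag{3}$$

*Upper bound.* By conditional Jensen, (1) also holds for functions $a$ of $t$. Given a vector $v$, apply it to $a_w(t)=v_t\psi_t(w)/\sqrt{\mathbb P(t)}$ and integrate against $p(dw)$:
$$v^\top\mathbb E_x[F_x\rho F_x]\,v=\int\mathbb E_x\big(\mathbb E_t[f_\theta(x)a_w(t)]\big)^2\,p(dw)\le\lambda\|v\|^2 .$$
Therefore $\mathbb E_x[F_x2^AF_x]\preceq2$.

Let $\sigma_z=\mathbb E[\phi\phi^\top|z]$ and $r(x,z)=\operatorname{tr}(\sigma_zU2^AU)$. Since $G_z\sigma_zG_z$ is a density matrix, $r$ has mean at most $2$ under the product of the marginals of $x$ and $z$. The Donsker–Varadhan inequality then gives $\mathbb E\log r(x,z)\le I(z;x)+1$ under their joint law.

Bounding a quadratic form by the largest eigenvalue, and then using Golden–Thompson,
$$\phi^\top(UAU+\log\sigma_z)\phi\ \le\ \log\operatorname{tr}2^{\,UAU+\log\sigma_z}\ \le\ \log r(x,z).$$
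If $\sigma_z$ is singular, add a vanishing multiple of the identity and note that $\phi$ lies in its range almost surely. By concavity, $-\mathbb E\,\phi^\top(\log\sigma_z)\phi=\mathbb E\,S(\sigma_z)\le S$. Thus
$$\mathbb E\,\phi^\top UAU\phi\ \le\ I(z;x)+S+1 . \tag{4}$$
Finally, $I(z;x)\le I(z;x|\mathcal D)$ because $x$ is independent of $\mathcal D$. Comparing (3) and (4) proves the claim. ∎

### A.4 Proof of Proposition 5

**Lemma 14.** *Consider a mean-field network with finite divergences $\mathrm{KL}_t=\mathrm{KL}(q(\cdot|\mathcal D)\|p)$, and let $B\ge1$. There is an operator $\Gamma\succeq0$, on a finite-dimensional subspace of $L^2(p)$ containing every $\psi_t$, such that*
$$\operatorname{tr}2^{-\Gamma}\le1,\qquad\langle\psi_t,\Gamma\psi_t\rangle\le C\,(\mathrm{KL}_t+B)\log(2+K/B).$$

*Proof.* Put $\Lambda=2+K/B$ and write $\psi_t=\bigotimes_i\psi_{t,i}$. Fix $i$, and let $\mathcal H_i\subset L^2(p_i)$ be the span of the constant $1$ and all the $\psi_{t,i}$. Let $V_0$ be the constants. For $j\ge1$, take the net given by tameness with $r=j$ and $\eta=2^{-j}/\Lambda$, project it onto $\mathcal H_i$, and let $V_j$ be its span together with $V_{j-1}$.

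Then $\dim V_j\le(2^j\Lambda)^{\alpha}$ for some $\alpha=\alpha(\kappa)$. The increasing spaces $V_j$ approximate each $\psi_{t,i}$ arbitrarily well, so they eventually equal $\mathcal H_i$. With $\Pi_j$ the projection onto $V_j$, define
$$\Gamma_i=\frac2\Lambda+(\alpha+1)\Big[\log(2\Lambda)\,(1-\Pi_0)+\sum_{j\ge1}(1-\Pi_j)\Big].$$
This operator equals $2/\Lambda$ on $V_0$, and $2/\Lambda+(\alpha+1)\log(2^j\Lambda)$ on $V_j\ominus V_{j-1}$. Hence
$$\operatorname{tr}2^{-\Gamma_i}\le2^{-2/\Lambda}(1+1/\Lambda)\le1 .$$

Suppose that the $i$-th factor has divergence $r$. By (2), $\|(1-\Pi_0)\psi_{t,i}\|^2\le r$. For $j\ge1$, the quantity $\|(1-\Pi_j)\psi_{t,i}\|^2$ is at most $1$ if $j<r$, and at most $4^{-j}\Lambda^{-2}$ otherwise. Therefore $\langle\psi_{t,i},\Gamma_i\psi_{t,i}\rangle\le C(r\log\Lambda+1/\Lambda)$.

Take $\Gamma=\sum_i\Gamma_i$ on $\bigotimes_i\mathcal H_i$. The traces multiply, the divergences add, and $K/\Lambda\le B$. ∎

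The operator $\bar\rho=\mathbb E\,\psi_t\psi_t^\top$ has the same nonzero eigenvalues as the Gram matrix $\rho$. The Gibbs inequality gives $S\le\operatorname{tr}\bar\rho\,\Gamma\le C\Phi(B,K)$.

For sign weights, use the orthonormal basis $\{1,w_i\}$ of $L^2(p_i)$. Suppose $q(w_i=1|\mathcal D)=u$. The standard bound $H_2(u)\le2\sqrt{u(1-u)}$ gives
$$\langle\psi_{t,i},w_i\rangle^2=\tfrac12\big(1-2\sqrt{u(1-u)}\big)\le\tfrac12\big(1-H_2(u)\big),$$
which is half the divergence of this weight. So the numbers $\beta_i=\mathbb E\langle\psi_{t,i},w_i\rangle^2$ sum to at most $B/2$. By subadditivity, the diagonal bound and concavity,
$$S\le\sum_iH_2(\beta_i)\le K\,H_2\Big(\frac B{2K}\Big)\le\frac B2\log\frac{2eK}B .\qquad∎$$

### A.5 Proofs of Theorem 9 and Corollary 10

The following notation is also used in A.6. Fix $\epsilon=1/100$ and $T=(J+2)/\epsilon$. For $h\in L^1(p)$, let
$$M_xh=\int p(\,\cdot\,|x,w)\,h(w)\,p(dw).$$
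We identify these signed measures with their densities with respect to the finite measure $dz=\sum_xM_x1$. The law of $z$ is $P_{\theta,x}=M_x(\psi_\theta^2)$.

The capacity of a channel with finitely many inputs equals the KL radius of its output laws (Cover and Thomas, 2006, Section 13.1). So there is a density $R_\theta$ with $\mathrm{KL}(P_{\theta,x}\|R_\theta)\le J$ for all $x\in\mathcal X_\theta$.

Any two probability densities satisfy $\mathbb E_P\log_+(N/P)\le1$. Applying this twice, with $P=P_{\theta,x}$,
$$\mathbb E_P\log_+\frac N{R_\theta}\le\mathbb E_P\log_+\frac NP+\mathrm{KL}(P\|R_\theta)+\mathbb E_P\log_+\frac{R_\theta}P\le J+2 .$$
By Markov's inequality, every probability density $N$ therefore satisfies
$$P_{\theta,x}\{N>2^TR_\theta\}\le\epsilon . \tag{5}$$

*The first message.* Let $E=C\Phi(B,K)$ bound all $\langle\psi_\theta,\Gamma\psi_\theta\rangle$ in Lemma 14. Let $V$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue at most $E/\epsilon^2$. Then $D:=\dim V\le2^{E/\epsilon^2}$, and each $\psi_\theta$ is within $\epsilon$ of $V$. The trainer sends its normalized projection $\psi'$ onto $V$, using $\lceil\log D\rceil$ qubits. The total variation distance from $P'=M_x(\psi'^2)$ to $P_{\theta,x}$ is at most $\sqrt{1-\langle\psi',\psi_\theta\rangle^2}\le\epsilon$.

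*The measurement.* For an orthonormal basis $(e_a)$ of $V$, let $\mathsf M(z)_{ab}=M_x(e_ae_b)(z)$. These matrices are positive semidefinite for almost every $z$, integrate to the identity, and satisfy $\psi'^\top\mathsf M(z)\psi'=P'(z)$. Put $N=\operatorname{tr}\mathsf M/D$ and $m=D^2/\epsilon^3$.

The parties share a Poisson process of points $(z_j,u_j)$, $u_j\ge0$, with intensity $dz\,du$. For each point with $u_j<mN(z_j)$, the tester forms $\mathsf E_j=\mathsf M(z_j)/(mN(z_j))$, which has trace $D/m$. Campbell's formulas give
$$\mathbb E\sum_j\mathsf E_j=1,\qquad\mathbb E\Big\|\sum_j\mathsf E_j-1\Big\|_F^2\le m(D/m)^2=\epsilon^3 .$$
If $\|\sum_j\mathsf E_j-1\|_F>\epsilon$, the tester aborts. Otherwise the tester measures $\psi'$ with the operators $\mathsf E_j/(1+\epsilon)$, and aborts on the remaining outcome. The total probability of aborting is at most $3\epsilon$. By Campbell's formula again, the probability of selecting a point with $z_j$ in a given set $Z$ is at most $P'(Z)$.

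*The reply.* Each point has a shared, independent, uniform tag of $\lceil\log(m2^T/\epsilon)\rceil$ bits. The tester sends the tag of the selected point. The trainer lists the points with $u_j<m2^TR_\theta(z_j)$, looks for one with this tag, and applies $g_\theta$ to it.

The list has expected size $m2^T$, so a false match has probability at most $\epsilon$. The selected point is on the list unless $N(z_j)>2^TR_\theta(z_j)$. By (5), the set of $z$ on which this happens or $g_\theta$ errs has $P'$-measure at most $1/3+2\epsilon$.

The total error is at most $1/3+6\epsilon<0.4$, and a constant number of parallel repetitions reduces it to $1/3$. The communication is $O(\log D+T)\le C(\Phi(B,K)+J)$. This proves Theorem 9. ∎

For Corollary 10, let $f_\theta(x)=-1$ if and only if $x_i=-1$ for some $i\in\theta$. This is set disjointness. Its $k$-message quantum communication complexity is $\Omega(d/k^2)$, even with prior entanglement (Jain et al., 2003, Result 1). Theorem 9 gives $J+\Phi(B,K)\ge cd$. For $J=1$ and $K\ge4d$, this forces $B=\Omega(d/\log(K/d))$.

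For the upper bounds, reset each coordinate of $x$ to $1$ independently with probability $1/2$, obtaining $x'$. Then $\chi_\theta(x')$ equals $1$ if $y=1$, and is a uniform sign otherwise. Feed $x'$ to an exactly invariant parity network. Two independent copies of this construction are exactly invariant and have error at most $1/4$. Proposition 3, with blocks of size $\lfloor\log(K/(2d))\rfloor$, gives $B=O(d/\log(K/d))$. Proposition 2(1) gives $B=2$. ∎

### A.6 Proof of Theorem 11

**Part 1.** Constants may now depend on $B$, $J$ and $\kappa$.

*Step 1: the densities nearly lie in a bounded subset of a small subspace.* Put $\Lambda=\exp(1+2B/\epsilon)$. For a nonnegative unit vector $\psi\in L^2(p_i)$, let
$$u(\psi)=\min(\psi^2,\Lambda)-\mathbb E_{p_i}\min(\psi^2,\Lambda).$$
Then $1+u(\psi)$ is a probability density, $u(1)=0$, and $u$ is $2\sqrt\Lambda$-Lipschitz in $L^2$. Since $v\ln v-v+1\ge(\ln\Lambda-1)(v-\Lambda)_+$ for $v\ge0$,
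$$\sum_i\big\|1+u(\psi_{\theta,i})-\psi_{\theta,i}^2\big\|_1\le2\sum_i\mathbb E_{p_i}(\psi_{\theta,i}^2-\Lambda)_+\le\epsilon .$$

For each $i$, fix a net with $r=B$ and $\eta=\epsilon/(2K\sqrt\Lambda)$. Let $u_i$ be the image under $u$ of the net point nearest to $\psi_{\theta,i}$. The $L^1$ distance between product densities is subadditive. Using this and (2),
$$\Big\|\prod_i(1+u_i)-\psi_\theta^2\Big\|_1\le2\epsilon,\qquad\sum_i\|u_i\|_2^2\le s:=8\Lambda B+1 .$$
The terms in the expansion of the product are orthogonal. Those of degree $k$ have total squared norm at most $s^k/k!$. Choose $k_0$ with $\sum_{k>k_0}s^k/k!\le\epsilon^2$, and let $h_\theta$ be the sum of the terms of degree at most $k_0$. Then
$$\|h_\theta-\psi_\theta^2\|_1\le3\epsilon,\qquad\|h_\theta\|_2\le e^{s/2}.$$
All the $h_\theta$ lie in the span $V$ of the products of at most $k_0$ images of net points, and $\dim V\le(2K)^C$.

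*Step 2: the readout is a bounded bilinear form.* Let $N_x=M_x1$. In $L^2(dz)\otimes\ell^2(\mathbb Z)$, define
$$\nu_\theta(z,k)=g_\theta(z)\,2^{k/2}\,\mathbf 1\{k=\lfloor\log R_\theta(z)\rfloor\},$$
$$(A_xh)(z,k)=2^{-k/2}\,(M_xh)(z)\,\mathbf 1\{0<N_x(z)\le2^{k+T+1}\}.$$
Then $\|\nu_\theta\|^2\le\int R_\theta\,dz=1$. Cauchy–Schwarz gives $(M_xh)^2\le N_x\,M_x(h^2)$. Summing the geometric series in $k$ yields $\|A_xh\|^2\le2^{T+2}\|h\|_2^2$.

Moreover, $\langle\nu_\theta,A_xh\rangle=\int_Zg_\theta\,M_xh\,dz$ for a set $Z\supseteq\{0<N_x\le2^TR_\theta\}$ that does not depend on $h$. This integral is $1$-Lipschitz in $h\in L^1(p)$. At $h=\psi_\theta^2$, its product with $y=f_\theta(x)$ is at least $1/3-\epsilon$, by (5). Hence
$$y\,\langle\nu_\theta,A_xh_\theta\rangle\ge1/3-4\epsilon .$$

*Step 3: the form is estimated from one message.* Let $\mu\ge2$ be a constant bounding all $\|A_x\|$ and $\|h_\theta\|_2$. There are at most $2^L$ subspaces $A_xV+\mathbb R\nu_\theta$, each of dimension at most $\dim V+1$.

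A normalized Gaussian matrix $G$ with $O(\xi^{-2}(\dim V+L))$ rows satisfies
$$|\langle Ga,Gb\rangle-\langle a,b\rangle|\le\xi\|a\|\|b\|$$
for all $a,b$ in one such subspace, except with probability less than $2^{-L}$ (Vershynin, 2018, Theorem 4.6.1). Take $\xi=\epsilon/\mu^2$, and fix a $G$ that works for all the subspaces.

Put $b_\theta=G\nu_\theta$ and $W_x=GA_x|_V$. Then $\|b_\theta\|\le2$, $\|W_x\|\le2\mu$, and $y\langle b_\theta,W_xh_\theta\rangle\ge1/4$. The trainer sends the unit vector $\Psi$ proportional to $(h_\theta,b_\theta)$, which takes $C\log(K+L)$ qubits. The tester measures it with the operators $(1\pm O_x)/2$, where
$$O_x=\frac1{2\mu}\begin{pmatrix}0&W_x^\top\\W_x&0\end{pmatrix},\qquad\|O_x\|\le1 .$$
The outcome, multiplied by $y$, has mean $y\langle\Psi,O_x\Psi\rangle\ge1/(8\mu^3)$. A majority vote over $O(\mu^6)$ copies completes the protocol.

**Part 2.** Put $\eta=\varepsilon/(4\log(1/\delta))$. Repeat an optimal one-way protocol $O(\log(1/\eta))$ times to reduce its error to $\eta$. Purify the messages and identify $\mathbb C$ with $\mathbb R^2$. This gives unit vectors $v_\theta\in\mathbb R^K$, with $K$ as claimed, and symmetric contractions $O_x$ such that $y\langle v_\theta,O_xv_\theta\rangle\ge1-2\eta$. In particular, $\|O_xv_\theta-yv_\theta\|^2\le4\eta$.

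Let $a=\sqrt{2\ln(1/\delta)}$, and take
$$p=\mathcal N(0,I),\qquad q_\theta=\mathcal N(av_\theta,I),\qquad z=O_xw+(I-O_x^2)^{1/2}\zeta,$$
where $\zeta\sim\mathcal N(0,I)$ is internal noise. The weights are independent, and $\mathrm{KL}(q_\theta\|p)=\log(1/\delta)$.

Given $x$, we have $z\sim\mathcal N(aO_xv_\theta,I)$. The divergence of this law from $\mathcal N(ayv_\theta,I)$ is at most $4\eta\log(1/\delta)=\varepsilon$. So, for every input distribution and every nuisance, $I(z;n)\le I(z;x|y)\le\varepsilon$ and $I(z;x)\le1+\varepsilon$.

Finally, the readout $\operatorname{sign}\langle v_\theta,z\rangle$ errs with probability at most
$$\tfrac12e^{-a^2(1-2\eta)^2/2}\le\tfrac12\delta^{1-4\eta}=2^{\varepsilon-1}\delta\le\delta .\qquad∎$$

## Appendix B. Q&A

**Does Theorem 6 contradict the duality of Achille and Soatto?** No. They show that adding noise to a layer lowers both informations, and they take sufficiency as a hypothesis. Theorem 6 locates a point beyond which that hypothesis must fail, for every architecture.

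**Does the readout not need to know the task?** It does. Sufficiency is a property of the representation, so we count only the weights that produce $z$. This isolates the cost of invariance from the cost of prediction. Allowing an arbitrary readout only strengthens the lower bounds.

**What if the weights are sampled once and then kept?** The relevant quantity is then $I(z;x|w)$, and the classical rectangle argument for inner products applies. Given $(w,z)$, the variables $t$ and $x$ are independent. If $z$ is sufficient for parities, every $\chi_\theta$ that remains possible is constant on the inputs that remain possible. The sizes of these two sets have product at most $2^d$, so $H(\theta|w)+H(x|w,z)\le d$. Hence $I(w;\mathcal D)+I(z;x|w)\ge d$ for every $K$, which gives the first row of the table in Section 1. The savings in Section 3 are entirely due to resampling the weights for each input.
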